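# The High-Cognition Limit of Cognitive Hierarchy: A Structure Theorem for Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Poisson *cognitive hierarchy* (CH) model, each player best responds to those who reason less deeply than he does. We ask what this model predicts as the average cognitive level $\tau$ tends to infinity, and when the prediction is a Nash equilibrium (NE). A *variant* of a finite game is obtained by adding redundant strategies and perturbing the payoffs. For every finite potential game, we prove that a strategy profile is the high-cognition limit of arbitrarily close variants if and only if it lies in the global attractor of the best-response dynamic. Consequently, convergence to NE is robust to such variations of a finite potential game exactly when its NE set is connected. It is never robust in a generic two-player game with several equilibria. We then study the crowdsourcing game of Shao, Cheung, and Huang. With a continuum of workers of finitely many types, the CH prediction always converges to the NE, as their simulations suggested. With finitely many workers this can fail without any perturbation. We give a non-generic three-worker instance in which one worker's gain from deviating stays bounded away from zero for all large $\tau$.

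## I. Introduction

### A. Motivations

Incentive mechanisms are usually designed for *fully rational* (FR) agents, who play an NE. A leading *bounded rational* (BR) alternative is the CH model of Camerer, Ho, and Chong [2]. In it, level-0 players randomize, level-$k$ players best respond to the levels below $k$, and levels are Poisson distributed with mean $\tau$. It is natural to read $\tau$ as a measure of rationality, and to expect the FR model to reappear as $\tau\to\infty$.

Shao, Cheung, and Huang [1] examined this expectation in a crowdsourcing system, where workers select tasks and share their rewards. They proved it for a continuum of identical workers who all participate, and supported it numerically in the other cases. They concluded that FR mechanism design is a good approximation for sophisticated crowds.

Their game is a *potential game*, as are all congestion games and all common-interest games. This class looks especially favorable. The CH recursion is a weighted form of fictitious play, and fictitious play approaches the NE set in every finite potential game [5]. We therefore ask:

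- Which profiles can be high-cognition limits in a potential game?
- Which property of the game makes the FR model a reliable limit of the BR model?
- Does the conclusion of [1] hold for heterogeneous crowds, and for finite ones?

### B. Contributions

Fictitious play is one sequence with an infinite future. The CH model produces a new sequence for each $\tau$. On the time scale of the best-response dynamic, these sequences have a very long *past* and then stop. The population can thus remain at an unstable equilibrium for almost all of this time and leave shortly before the end. We show that the Poisson weights themselves can determine when it leaves. This gives the following results.

- *A structure theorem:* In a finite potential game, the high-cognition limits of arbitrarily close variants are exactly the points of the best-response attractor (Theorem 2). The attractor bounds these limits in every finite game (Theorem 1).
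- *A criterion for the FR benchmark:* In a finite potential game, convergence to NE is robust to small variations if and only if the NE set is connected (Theorem 3). In generic two-player games, robustness requires a unique NE (Theorem 4).
- *Convergence for continuum crowds:* For finitely many worker types with arbitrary eligibility and costs, and positive rewards, the task loads converge to their NE values (Theorem 5).
- *Failure for a finite crowd:* In a three-worker instance of the game of [1], the CH prediction stays away from all equilibria for every large $\tau$ (Theorem 6).

Section II discusses earlier work, and Section III sets up the model. Section IV states the general results, and Section V turns to crowdsourcing. Section VI concludes. The proofs are in the Appendix.

## II. Literature Review

Earlier results on the limit $\tau\to\infty$ concern special games. Camerer *et al.* [2] obtain convergence to an NE reached by finitely many deletions of weakly dominated strategies, and note that convergence does not hold in general. Shao *et al.* [1] treat the homogeneous crowd described above. Külpmann and Vida [3] prove convergence in a binary communication game. Ebrahimi *et al.* [4] study a different limit, in which one player's level grows while the population stays fixed.

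Our upper bound uses standard ideas from learning theory. Best-response processes with small steps follow a differential inclusion [6], [7], for which Lyapunov functions are known in monotone games [8], [9]. Theorems 1 and 5 adapt these arguments to the CH model. That literature also shows that fictitious play approaches approximate equilibria in games close to a potential game [10]. Theorem 2 shows that the CH limit has no such property.

Redundant strategies combined with payoff perturbations are the robustness test of Kohlberg and Mertens [11]; see also [12]. The form of our theorem is inspired by Weinstein and Yildiz [13], who characterize the predictions obtainable by perturbing higher-order beliefs. It is known that duplicating strategies can change a CH prediction [14], and we use this to initialize our construction. To our knowledge, the converse to the attractor bound, the timing mechanism behind it, and the finite counterexample are new.

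## III. System Model

We describe the games in Section III-A and the CH model in Section III-B. Section III-C defines the two objects that our main theorem relates.

### A. Games and the Fully Rational Model

A finite game $\Gamma$ has $N\ge2$ players, with finite action sets $S_i$ and payoffs $\pi_i$. Payoffs extend multilinearly to $X=\prod_i\Delta(S_i)$. Let $g_{i,s}(x)=\pi_i(s,x_{-i})$. The *loss* from playing $b\in X$ against $x\in X$ is

$$D_i(b,x)=\max_s g_{i,s}(x)-\langle g_i(x),b_i\rangle,\qquad D=\sum_iD_i .$$

The best-response set is $\mathrm{BR}(x)=\{b:D(b,x)=0\}$, and the set of mixed NE is $\mathcal E=\{x:D(x,x)=0\}$. The game is a *potential game* if there is a multilinear $\Psi$ such that each $\pi_i-\Psi$ does not depend on player $i$'s action.

**Game 1 (Task selection [1]).** Task $m$ has a reward $R_m$, a cost $c_m$, and a quality requirement. Each worker stays out and earns $0$, or selects one task whose requirement he meets. If $N_m$ workers select task $m$, each earns $R_m/N_m-c_m$.

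Game 1 has Rosenthal's potential $\sum_m\sum_{j\le N_m}(R_m/j-c_m)$ [15].

### B. Bounded Rational Model

Let $f(k)=e^{-\tau}\tau^k/k!$, with $f(k)=0$ for $k<0$, and let $F(k)=\sum_{j\le k}f(j)$. Write $b^k\in X$ for the play of level $k$, and

$$x^k=\frac1{F(k)}\sum_{j\le k}f(j)\,b^j .$$

Level 0 randomizes uniformly over all actions. In Game 1 it randomizes over the eligible tasks, as in [1]. A player of level $k\ge1$ believes that the others' levels are independent draws from the levels below $k$. He therefore randomizes uniformly over his pure best responses to $x^{k-1}$. The *cognitive hierarchy equilibrium* (CHE) is

$$x^{CHE}_\tau(\Gamma)=\sum_{k\ge0}f(k)\,b^k .$$

### C. Variants and the Best-Response Attractor

**Definition 1 (Variant).** An *$\varepsilon$-variant* of $\Gamma$ is a finite game $\Gamma'$ with the same players, together with maps $\rho_i:S_i'\to\Delta(S_i)$ whose images contain all pure actions, such that

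$$|\pi_i'(s')-\pi_i(\rho(s'))|\le\varepsilon\quad\text{for all } i \text{ and } s'.$$

We extend $\rho$ linearly to mixed strategies.

A variant offers the same strategic opportunities as $\Gamma$, at almost the same payoffs. It need not be an exact potential game when $\Gamma$ is one.

**Definition 2 (Attractor).** A *best-response path* is a Lipschitz curve $x:(-\infty,0]\to X$ such that, for almost every $t$,

$$\dot x(t)=b(t)-x(t),\qquad b(t)\in\mathrm{BR}(x(t)).\tag{1}$$

The *global attractor* $\mathcal A$ is the set of endpoints $x(0)$ of these paths.

Here $e^t$ should be read as a player's rank in the population. Then $b(t)$ is his action, and $x(t)$ is the average action of everyone below him. Constant paths show that $\mathcal E\subseteq\mathcal A$.

## IV. What Is the High-Cognition Limit?

We bound the possible limits in Section IV-A and show that the bound is exact for potential games in Section IV-B. Section IV-C compares the result with the FR model.

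### A. General Finite Games

**Theorem 1.** *For every finite game and every $\delta>0$, there are $\varepsilon>0$ and $\tau_0$ such that*

$$\operatorname{dist}\big(\rho(x_\tau^{CHE}(\Gamma')),\mathcal A\big)\le\delta$$

*for all $\varepsilon$-variants $\Gamma'$ and all $\tau\ge\tau_0$. This holds for any level-0 behavior and any tie-breaking rule.*

The reason is that each single level has a vanishing share of the population. Appendix A contains the proof.

### B. Potential Games

**Theorem 2 (Structure theorem).** *Let $\Gamma$ be a finite potential game and $x\in X$. Then $x\in\mathcal A$ if and only if, for every $\varepsilon>0$, there is an $\varepsilon$-variant $\Gamma'$ with*

$$\lim_{\tau\to\infty}\rho\big(x^{CHE}_\tau(\Gamma')\big)=x .$$

The variant does not depend on $\tau$, and the limit is taken over all real $\tau$.

For example, take two workers and two identical costless tasks. There are two pure equilibria, and a mixed one in which each worker tosses a fair coin. A path can rest at the mixed equilibrium and then head straight for a pure one. Hence $\mathcal A$ contains the profile in which the workers select task 1 with probabilities $3/4$ and $1/4$. This profile is not an NE, yet it is the high-cognition limit of arbitrarily close variants.

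The main difficulty is timing. A fixed game must change the players' behavior at prescribed population ranks, whatever the value of $\tau$. We attach a cyclic game with tiny stakes, in which one payoff comparison measures a high-order difference of $f$. This comparison first changes sign near level $\tau+\zeta\sqrt\tau$, where $\zeta$ is the smallest zero of a Hermite polynomial. The rank of that level converges, and its limit can be made arbitrarily small. From then on, small bonuses guide the population to $x$. Appendix B contains the proof.

### C. When Is the FR Model the Limit of the BR Model?

Call $\Gamma$ *robustly convergent* if for every $\delta>0$ there is $\varepsilon>0$ such that all $\varepsilon$-variants satisfy

$$\limsup_{\tau\to\infty}\operatorname{dist}\big(\rho(x_\tau^{CHE}(\Gamma')),\mathcal E\big)\le\delta .$$

**Theorem 3.** *For a finite potential game, the following are equivalent: (a) the game is robustly convergent; (b) $\mathcal A=\mathcal E$; (c) $\mathcal E$ is connected.*

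When $\mathcal E$ is disconnected, the failure does not shrink with the perturbation. Theorem 2 produces the same $x\notin\mathcal E$ for every $\varepsilon$, so some player's limiting gain from deviating in $\Gamma'$ is at least $\max_iD_i(x,x)-2\varepsilon$.

The construction also applies without a potential. Call a two-player game *generic* if it and all its restrictions to subsets of actions are nondegenerate. Nondegenerate means that no mixed strategy has more pure best responses than the size of its support.

**Theorem 4.** *A generic two-player game with more than one NE is not robustly convergent.*

Both theorems are proved in Appendix C.

## V. Consequences for Crowdsourcing

We now return to Game 1 and make no perturbations. We consider a continuum of workers first, and then a finite crowd.

### A. A Continuum of Workers

There are finitely many types $i$, each with a mass $\mu_i>0$, a set of eligible tasks, and costs $c_{i,m}\ge0$. Every task has $R_m>0$ and is open to some type. Let $x_i$ be the distribution of type $i$'s choices, and let $N_m(x)=\sum_i\mu_ix_{i,m}$. Task $m$ pays type $i$ the amount $R_m/N_m(x)-c_{i,m}$, read as $+\infty$ if $N_m(x)=0$. Staying out pays $0$. Levels are Poisson within each type, and the recursion of Section III-B applies with these payoffs.

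**Theorem 5.** *In the continuum model, all NE have the same loads $N_m^{NE}$, and $N_m(x_\tau^{CHE})\to N_m^{NE}$ for every task $m$ as $\tau\to\infty$.*

This includes heterogeneous quality and partial participation, the two cases left to simulation in [1]. Appendix D contains the proof.

### B. Three Workers

Consider Game 1 with two high-quality workers, one low-quality worker, and the following tasks.

| Task | Open to | Reward | Cost |
|---|---|---|---|
| $m=1,\dots,4$ | high-quality workers | $16r_m$ | $15r_m$ |
| 5 | all workers | $15$ | $35/4$ |
| 6 | all workers | $1$ | $1$ |

**Theorem 6.** *There is $\delta>0$ such that the following holds whenever $1=r_1>r_2>r_3>r_4\ge1-\delta$. For all sufficiently large $\tau$, the low-quality worker gains more than $1/2$ by deviating from the CHE. In particular, no limit point of the CHE is an NE.*

Up to a fixed population rank, all three workers enter task 5 together at every second level. Above that rank, the low-quality worker always enters. He profits from entering, so his lower levels stayed out by mistake.

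Theorem 6 does not contradict [1, Theorem 1], which concerns a homogeneous continuum. It shows that the continuum approximation is essential to the broader conclusion. Appendix E contains the proof.

## VI. Conclusions and Future Work

We identified the high-cognition limits of finite potential games, up to small variations, with the best-response attractor. Deep reasoning robustly justifies the FR model in such a game exactly when its NE set is connected. In crowdsourcing, the justification holds for continuum crowds and can fail for finite ones.

Our constructions rely on exact relations among payoffs. We have not determined whether the CHE of an unperturbed potential game approaches the NE set for almost all payoffs. It also remains to characterize the limits in games without a potential.

## Appendix

### A. Proof of Theorem 1

The correspondence $\mathrm{BR}$ is upper semicontinuous, with nonempty compact convex values. Hence (1) has forward solutions from every point. The set reached at time $T$ from a given point is compact, connected, and upper semicontinuous in that point [16, Ch. 2]. It follows that the sets reached at time $T$ from all of $X$ are compact and connected. They decrease in $T$, and their intersection is $\mathcal A$ by the Arzelà–Ascoli theorem. So *$\mathcal A$ is compact and connected*.

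Given $b^0,b^1,\ldots$, let $b_\tau(u)=b^k$ for $F(k-1)<u\le F(k)$, and define the *rank curve*

$$x_\tau(t)=e^{-t}\int_0^{e^t}b_\tau(u)\,du,\qquad t\le0 .$$

Its endpoint $x_\tau(0)$ is the population average.

**Lemma 1.** *Let the $g_i$ be any continuous functions on $X$. Suppose $\sup_{k\ge1}D(b^k,x^{k-1})\to0$ along a sequence $\tau\to\infty$. Then a subsequence of the rank curves converges locally uniformly to a best-response path.*

*Proof.* Pass to a subsequence on which $b_\tau\to b$ weakly in $L^2(0,1)$. Then $b$ takes values in $X$, and $x_\tau$ converges locally uniformly to $x(t)=e^{-t}\int_0^{e^t}b$. Thus $\dot x(t)=b(e^t)-x(t)$.

Fix $u_0>0$. If $u\ge u_0$ belongs to level $k$, then $k\ge1$ for large $\tau$, and

$$|x_\tau(\ln u)-x^{k-1}|=O\big(\max_jf(j)/u_0\big)\to0 .$$

So $D(b_\tau(u),x(\ln u))\to0$ uniformly on $[u_0,1]$. Since $D$ is affine in its first argument, $\int_{u_0}^1D(b(u),x(\ln u))\,du=0$. The integrand is nonnegative, so it vanishes almost everywhere. ∎

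A best response in an $\varepsilon$-variant has loss at most $2\varepsilon$ per player after projection by $\rho$. If Theorem 1 failed, there would be variants with $\varepsilon\to0$ and $\tau\to\infty$ whose projected CHE stay $\delta$ away from $\mathcal A$. This contradicts Lemma 1. ∎

### B. Proof of Theorem 2

The "if" part follows from Theorem 1 and the compactness of $\mathcal A$. For the converse, we approximate a path by a polygon (Lemma 2), build a clock (Lemmas 3 and 4), and use the clock to follow the polygon (Lemma 5).

An *$(\eta,h)$-polygon* consists of times $t_0<\dots<t_n=0$ with gaps in $[h,2h]$, profiles $\bar b_1,\dots,\bar b_n$, and a continuous curve $\bar x$, subject to three conditions:

- $\bar x=\bar b_1$ on $(-\infty,t_1]$.
- $\dot{\bar x}=\bar b_j-\bar x$ on *segment $j$*, the interval $[t_{j-1},t_j]$.
- $D(\bar b_j,\bar x(t_{j-1}))\le\eta h$ and $D(\bar b_j,\bar x(t_j))\le\eta h$ for all $j$.

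A point is *traceable* if, for every $\eta>0$, it is the endpoint $\bar x(0)$ of $(\eta,h)$-polygons with arbitrarily small $h$.

**Lemma 2.** *In a finite potential game, every point of $\mathcal A$ is traceable.*

*Proof.* Take a best-response path, and let $v(t)=D(x(t),x(t))$. This function is nonnegative and Lipschitz, and $\frac{d}{dt}\Psi(x(t))=v(t)$. So $v$ is integrable and tends to $0$ at $-\infty$.

Let $s<t$ with $\ell=t-s\le1$. Let $\bar b$ be the average of $b(\theta)$ over $[s,t]$ with weight $e^\theta$. Integrating (1) gives

$$x(t)-x(s)=(1-e^{-\ell})(\bar b-x(s))=(e^\ell-1)(\bar b-x(t)).\tag{2}$$

The trapezoid rule along the chord from $x(s)$ to $x(t)$ gives

$$2\int_s^tv=\big\langle\nabla\Psi(x(s))+\nabla\Psi(x(t)),\,x(t)-x(s)\big\rangle+O(\ell^3).$$

Substitute (2), and use $\langle\nabla\Psi(x),\bar b-x\rangle=D(x,x)-D(\bar b,x)$ and $v(t)-v(s)=O(\ell)$. We obtain

$$(1-e^{-\ell})D(\bar b,x(s))+(e^\ell-1)D(\bar b,x(t))=\ell\big(v(s)+v(t)\big)-2\int_s^tv+O(\ell^3).\tag{3}$$

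The left side is nonnegative. So, for a large constant $C$, the trapezoid rule never underestimates the integral of $v(t)+Ct^2$ on an interval of length at most one. This function is therefore convex, since otherwise it would lie strictly above its chord inside some short interval.

Hence the right derivative $v'$ has one-sided limits everywhere. Convexity also gives, for $d>0$,

$$\frac{v(t)-v(t-d)}d-Cd\le v'(t)\le\frac{v(t+d)-v(t)}d+Cd ,$$

so $v'\to0$ at $-\infty$. Thus finitely many points cut $(-\infty,0)$ into open intervals on each of which $v'$ oscillates by at most $\eta/5$.

For small $h$, refine these cuts to a partition of $(-\infty,0]$ with gaps in $[h,2h]$. On each cell, the right side of (3) is

$$\int_s^t(2\theta-s-t)\,v'(\theta)\,d\theta+O(\ell^3)\le\eta\ell^2/5+O(\ell^3).$$

Both losses in (3) are therefore at most $4\eta h/5+O(h^2)\le\eta h$.

Choose a partition point $t_1<0$ with $v(t_1)\le\eta h$. Put $t_0=t_1-h$ and $\bar b_1=x(t_1)$, and use the average $\bar b$ on each later cell. By (2), this polygon meets the path at $t_1,\dots,t_n$. ∎

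Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define

$$z_k=\frac{k-\tau}{\sqrt\tau},\qquad\Delta f(k)=f(k)-f(k-1),\qquad T_{r,p}(k)=\sum_{i\ge0}\Delta^rf(k-ip).$$

**Lemma 3.** *Fix integers $r,p\ge1$.*

*(a) There is $K>0$ such that $\Delta^rf(k)\ge\frac12(1-k/\tau)^rf(k)$ whenever $\tau\ge1$ and $z_k\le-K$.*

*(b) As $\tau\to\infty$, we have $\tau^{r/2}T_{r,p}(k)-\varphi^{(r-1)}(z_k)/p\to0$, uniformly for $z_k$ in bounded sets.*

*Proof.* For $k\ge0$, we have $\Delta^rf(k)=\tau^{-r/2}f(k)h_r(z_k)$, where $h_r$ is a rescaled Charlier polynomial. The Charlier recurrence reads

$$h_0=1,\qquad h_1=-z,\qquad h_{r+1}=(-z+r/\sqrt\tau)\,h_r-r\,h_{r-1}.$$

So $h_r$ has leading term $(-z)^r$ and bounded coefficients, which proves (a).

The recurrence also shows that $h_r$ converges to the signed Hermite polynomial $\varphi^{(r)}/\varphi$. By the local limit theorem, $\tau^{(r+1)/2}\Delta^rf(k)-\varphi^{(r)}(z_k)\to0$ uniformly for bounded $z_k$. This includes $r=0$.

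Fix a large $K'\ge K$. The terms of $\tau^{r/2}T_{r,p}(k)$ with $z>-K'$ form a Riemann sum for $(\varphi^{(r-1)}(z_k)-\varphi^{(r-1)}(-K'))/p$. The other terms are nonnegative by (a). Their total is at most the telescoping sum over all indices with $z\le-K'$, which is

$$\tau^{r/2}\Delta^{r-1}f(\lfloor\tau-K'\sqrt\tau\rfloor)\to\varphi^{(r-1)}(-K').$$

Letting $K'\to\infty$ proves (b). ∎

**Lemma 4 (Clock).** *Given $t_0<\dots<t_n=0$, there are $t_*<t_0$ and a symmetric two-player game with waiting actions $0,\dots,r$ and stage actions $a_0,\dots,a_n$ such that the following holds when level 0 plays action $0$.*

*(a) For large $\tau$, all levels up to some $k_*$ play waiting actions, and $F(k_*)\to e^{t_*}$.*

*(b) For each fixed $t$ and all large $\tau$, the level at rank $e^t$ plays $a_0$ if $t\in(t_*,t_0)$, and plays $a_j$ if $t\in(t_{j-1},t_j)$.*

*Proof.* Let $r\ge3$, and let $\zeta$ be the smallest zero of $\varphi^{(r-1)}$. The $r-1$ zeros are real, simple, and symmetric about $0$, and their squares sum to $(r-1)(r-2)$. So $\zeta\le-\sqrt{r-2}$. Choose $r$ so that $t_*=\ln\Phi(\zeta)<t_0$. Put $p=r+1$ and $q_j=e^{t_{j-1}-t_*}-1>0$, and index the waiting actions modulo $p$.

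Suppose the opponent puts mass $\nu_s$ on waiting action $s$, total mass $\nu$ on waiting actions, and total mass $\mu$ on stage actions. Define the payoffs by the linear forms

$$\begin{aligned}
W(s)&=\nu_{s-1}-\nu_s,\\
W(a_0)&=W(1)-2^{-r}\sum_{l=0}^r(-1)^l\binom rl\nu_{-l}+4\mu,\\
W(a_j)&=W(a_{j-1})+\mu-q_j\nu .
\end{aligned}$$

By linearity, we may evaluate them at unnormalized masses.

Suppose each level $j\le k$ has played $j\bmod p$, where $k<\tau$. Since $f$ increases up to $k$,

$$\nu_k>\nu_{k-1}\ge\dots\ge\nu_{k-p+1}.$$

So action $k+1$ earns $\Lambda=\max_s\nu_s-\min_s\nu_s>0$, and the other waiting actions earn at most $0$. Every $a_j$ with $j\ge1$ is strictly worse than $a_0$. The binomial term in $W(a_0)$, including its factor $2^{-r}$, has absolute value at most $\Lambda/2$. Hence $W(a_0)\le\Lambda/2$ if $p\nmid k$. If $p\mid k$, then $W(a_0)=\Lambda-2^{-r}T_{r,p}(k)$.

The cycle therefore continues up to the first multiple $k_*\ge0$ of $p$ with $T_{r,p}(k_*)\le0$, provided that $k_*<\tau$. The function $\varphi^{(r-1)}$ is positive below $\zeta$ and changes sign there. Lemma 3 thus gives $z_{k_*}\to\zeta<0$, which proves (a).

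Level $k_*+1$ puts probability at least $1/2$ on $a_0$ and the rest on action $1$. Each form $W(a_0)-W(s)$ is nonnegative before this level plays. It has coefficient $4$ on $\mu$ and coefficients at least $-3$ on the waiting masses, so it becomes strictly positive. By induction, all later levels play stage actions. Hence $\nu\to e^{t_*}$, and at a rank $e^t>e^{t_*}$,

$$W(a_j)-W(a_{j-1})\to e^t-e^{t_{j-1}} .$$

This proves (b). ∎

**Lemma 5.** *In any finite game, every traceable point is, for every $\varepsilon>0$, the limit of the projected CHE of some $\varepsilon$-variant.*

*Proof.* Take $\eta$ small and an $(\eta,h)$-polygon with $h\le\eta$ that ends at the given point. Put $\kappa=\sqrt\eta\,h$. Constants in $O(\cdot)$ depend only on $\Gamma$.

*Step 1: The game.* Each player has *main actions*. These are his original actions and the *labels* $1,\dots,n$, where $\rho$ maps label $j$ to his component of $\bar b_j$. Players 1 and 2 also choose an action in the clock of Lemma 4, which $\rho$ ignores. They receive its payoffs multiplied by a small positive constant.

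Each player also receives the original payoff $\pi_i\circ\rho$ and a *bonus*. The bonus depends on his main action and on another player's clock action. Player 1's bonus uses player 2's clock action, and all other bonuses use player 1's. Payoffs are additive in a player's own two choices, so best-response sets are products. The clock therefore evolves independently of the main actions.

Suppose a bonus equals $\beta(t_0)$ against waiting actions and against $a_0$, and equals

$$\beta(t_j)+\frac{\beta(t_j)-\beta(t_{j-1})}{e^{t_j-t_{j-1}}-1}\tag{4}$$

against $a_j$. Its expectation $\beta(t)$ under the limiting clock play is then constant for $t\le t_0$, and takes the prescribed value at every $t_j$. On segment $j$, both $\beta$ and $\bar x$ are affine in

$$\sigma=\frac{1-e^{t_{j-1}-t}}{1-e^{t_{j-1}-t_j}}\in[0,1].$$

Original actions get no bonus. For label $j$ of player $i$, prescribe

$$\beta_{i,j}(t_m)=\begin{cases}\kappa+D_i(\bar b_j,\bar x(t_m)),&j\in\{m,m+1\},\\0,&\text{otherwise.}\end{cases}$$

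These values lie in $[0,2\kappa]$, so all bonuses in (4) are $O(\sqrt\eta)$.

At $t_m$, the labels in $\{m,m+1\}$ tie and beat every other main action by at least $\kappa$. On segment $j$, the advantage of label $j$ over any other main action is therefore nonnegative at both ends and at least $\kappa$ at one end. Its second derivative in $\sigma$ is $O(h^2)$, which is less than $\kappa$ for small $\eta$. So, along $\bar x$, *label $j$ is the unique best main action inside segment $j$*. Label 1 is also the unique best one for $t\le t_0$.

*Step 2: Crossing a tie.* Fix $1\le m<n$. The advantage of label $m+1$ over label $m$ is

$$Z_i(x,t)=\big[D_i(\bar b_m,x)-D_i(\bar b_{m+1},x)\big]+\big[\beta_{i,m+1}(t)-\beta_{i,m}(t)\big].$$

The second bracket rises by at least $\kappa-\eta h\ge\kappa/2$ on each of the segments $m$ and $m+1$. Since $d\sigma/dt\ge1/(3h)$, its slope there is at least $\sqrt\eta/6$.

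The first bracket is multilinear in $x$. Along $\bar x$, it is at most $\eta h$ at the start of each of these two segments, and at least $-\eta h$ at the end. Its second time derivative is $O(1)$. So its derivative at $\bar x(t_m)$ in the direction $b-\bar x(t_m)$ is at least $-O(\eta)$ for $b=\bar b_m$ and for $b=\bar b_{m+1}$. This derivative is affine in $b$.

Fix an integer $L\ge1/\eta$. For small $\eta$, the two bounds give the following property.

**(M)** In a fixed neighborhood of $(\bar x(t_m),t_m)$, every $Z_i$ strictly increases along any solution of $\dot x=b-x$ for which $b(t)$ stays within $\operatorname{diam}(X)/L$ of the line segment $[\bar b_m,\bar b_{m+1}]$.

*Step 3: Gradual switches.* Players need not switch at exactly the same level, so we make each switch small. Add the labels $m+l/L$ for $0<l<L$. Their mixed actions and bonuses are the corresponding convex combinations of those of labels $m$ and $m+1$.

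For small $\omega>0$, let $\hat x$ be the curve obtained from $\bar x$ when all players move from label $m+(l-1)/L$ to label $m+l/L$ at the rank

$$u_{m,l}=e^{t_m}+\omega\Big(l-\frac{L+1}2\Big),\qquad l=1,\dots,L .$$

These ranks have mean $e^{t_m}$, so $\hat x=\bar x$ outside the switching windows. In particular, $\hat x(0)=\bar x(0)$. Also, $\hat x\to\bar x$ uniformly as $\omega\to0$.

Let $\gamma_{i,m,l}$ be the value of $Z_i$ on $\hat x$ at the rank $u_{m,l}$. By (M), it strictly increases in $l$. Add constants to the labels' bonuses, starting with $0$ for label 1, so that the advantage of label $m+l/L$ over its predecessor becomes

$$(Z_i-\gamma_{i,m,l})/L.\tag{5}$$

Since $Z_i(\bar x(t_m),t_m)=0$, these constants tend to $0$ with $\omega$.

Choose small fixed intervals around $t_1,\dots,t_{n-1}$, and then take $\omega$ small. Outside these intervals, the strict inequalities of Step 1 persist along $\hat x$, also against the new labels. Inside the interval around $t_m$, only labels in $[m,m+1]$ can be optimal. Indeed, every other main action gives weight at least $1/L$ to an action that is worse by at least $\kappa/2$. Among the labels in $[m,m+1]$, the optimum is determined by (5) and (M).

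Thus the prescribed label is the unique best main action along $\hat x$, except at the switching ranks. There, exactly the two adjacent labels tie.

*Step 4: Level 0.* Add $J$ dummy clock actions, with own clock payoffs so low that they are strictly dominated. Consider any other clock payoff or bonus as a function $\psi(c)$ of the relevant opponent's clock action. Define its value against a dummy to be

$$\psi(0)+\frac1J\sum_{c\text{ not a dummy}}\big(\psi(0)-\psi(c)\big).$$

Uniform level-0 play then has exactly the effect of action $0$, so Lemma 4 applies. For large $J$, the bonuses remain $O(\sqrt\eta)$.

Finally, add many identical copies of label 1, which we identify with it. The projected level-0 play is then so close to $\bar b_1$ that label 1 is strictly best against every mixture of the two, as long as the clock is waiting. So levels $1,\dots,k_*$ all choose label 1. If $\eta$, $\omega$, and the scale of the clock are small, the resulting game is an $\varepsilon$-variant.

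*Step 5: Convergence.* Apply Lemma 1 to this variant, and let $x$ be the projection of any subsequential limit path. Its expected bonuses are the functions constructed above. By Step 4, $x=\hat x$ for $t\le t_*$.

Suppose the two curves agree up to a last time $\bar t<0$. If $\bar t$ is not a switching time, the best main actions are unique near $\bar t$, so the curves agree for longer. If it is a switching time, each player uses only his two tied labels near $\bar t$. Then (M) applies, and (5) is positive immediately after $\bar t$. All players therefore use the later label, and again the curves agree for longer.

Hence $x=\hat x$. Every subsequential limit of the projected CHE thus equals $\hat x(0)=\bar x(0)$. ∎

Lemmas 2 and 5 complete the proof of Theorem 2. ∎

### C. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Theorems 1 and 2 give (a) ⇔ (b). Since $\mathcal A$ is connected, (b) implies (c).

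Assume (c). Each NE is a critical point of $\Psi$ restricted to the relative interior of its face of $X$. By Sard's theorem, $\Psi(\mathcal E)$ has measure zero. It is also connected, so it is a single value.

Extend any best-response path to all $t\in\mathbb R$. Along it, $\Psi$ is bounded and has derivative $D(x(t),x(t))\ge0$. The path therefore has accumulation points in $\mathcal E$ both as $t\to-\infty$ and as $t\to+\infty$. So $\Psi$ has the same limit at both ends, and its derivative vanishes identically. Thus $x(0)\in\mathcal E$, which proves (b). ∎

*Proof of Theorem 4.* A nondegenerate two-player game has finitely many NE. Each has an index $\pm1$ that depends only on the payoffs on its supports, and the indices sum to $+1$ [17]. So some NE $x^*$ has index $-1$. The game restricted to the supports of $x^*$ must then have another NE $b$. As in [6], we leave $x^*$ in the direction of $b$.

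Against $x^*$, all supported actions tie and all others are strictly worse. Hence $b\in\mathrm{BR}((1-\theta)x^*+\theta b)$ for all small $\theta\ge0$. These points are traceable, by polygons with $\bar b_1=x^*$, with $\bar b_j=b$ for $j\ge2$, and with zero losses. For small $\theta>0$ they are not NE, because $x^*$ is isolated. Lemma 5 finishes the proof. ∎

### D. Proof of Theorem 5

The function

$$\Psi(x)=\sum_mR_m\ln N_m(x)-\sum_{i,m}\mu_ic_{i,m}x_{i,m}$$

is concave, and its first-order conditions are the NE conditions. So the NE are its maximizers. They have the same loads because the logarithm is strictly concave.

Taking the arctangent of all payoffs makes them continuous on $X$ and preserves best responses. By Lemma 1, it suffices to show that every best-response path ends at a maximizer.

First, all loads are positive along a path. Each $e^tN_m(x(t))$ is nondecreasing. So if some tasks are ever empty, exactly those tasks are empty on some half-line $(-\infty,t_1]$. A type eligible for one of them must choose among them at almost every such time. That would fill one of them, a contradiction.

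Let $E(t)=\max\Psi-\Psi(x(t))$. By concavity,

$$-E'=\max_{b\in X}\langle\nabla\Psi(x),b-x\rangle\ge E .$$

Let $N_{\min}$ be the smallest load. Total worker payoff is at most $\sum_mR_m$, and every type can secure $0$. So there are constants $c,C>0$ with

$$-E'\ge c/N_{\min}-C,\qquad E\le C(1+|\ln N_{\min}|).$$

Hence $-E'\ge E^2$ whenever $E$ exceeds some constant $E_0$. If $E(t_1)>E_0$, then $(1/E)'\ge1$ on $(-\infty,t_1]$, which is impossible for a positive function. Thus $E\le E_0$ throughout. Finally, $E(0)\le e^tE(t)\le e^tE_0$ for all $t\le0$, so $E(0)=0$. ∎

### E. Proof of Theorem 6

The two high-quality workers behave identically at every level. Task 6 always has a negative expected payoff, so only level 0 selects it.

Consider the levels up to $k$, and write $F=F(k)$. Let $B_m$ be the unnormalized mass that one high-quality worker has put on task $m$. Let $B$ be the mass that the low-quality worker has put on task 5. Define

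$$d_m=F-8B_m\quad(m\le4),\qquad y=F-2B_5,\qquad w=F-2B .$$

If two rivals select a task with probabilities $\alpha$ and $\alpha'$, a worker's expected share of it is $1-(\alpha+\alpha')/2+\alpha\alpha'/3$. So the payoffs expected by level $k+1$, multiplied by $F$, are as follows.

| Worker and task | Payoff times $F$ |
|---|---|
| high, task $m\le4$ | $r_md_m$ |
| high, task 5 | $\frac52(y+w)+\frac{5yw}{4F}$ |
| low, task 5 | $5y+\frac{5y^2}{4F}$ |

Since $|y|,|w|\le F$, the last entry has the sign of $y$. The middle entry is negative if $y,w<0$. It is also negative if $y>0>w$ and $y+w\le0$.

Call an odd level *regular* if all three workers select task 5. Call a positive even level *regular* if the low-quality worker stays out and the others choose only among tasks 1–4. Level 1 is regular, because after level 0 we have $y>0$, $w=0$, and $d_m<0$.

Suppose levels $1,\dots,k$ are regular, with $k\le\tau+\sqrt\tau$. Put $S=T_{1,2}(k)=\sum_{j\ge0}(-1)^jf(k-j)$. Then

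$$y,w=(-1)^kS+O(f(0)),\qquad\sum_{m\le4}d_m=-4y+O(f(0)).$$

By Lemma 3, $S>0$ and $f(0)=o(S)$ uniformly in $k$. If $k$ is odd, level $k+1$ is therefore regular. If $k$ is even, it is regular exactly when the high-quality workers' payoff from task 5, which is

$$5S+\frac{5S^2}{4F}+O(f(0)),\tag{6}$$

exceeds $\max_mr_md_m$. For $k\le\tau/4$, we have $S\ge3f(k)/4$ and $d_m\le F\le4f(k)/3$. So all levels up to $\tau/4$ are regular.

*Step 1: Tasks 1–4 fall into a rotation.* Call the even levels in $[\tau/8,\tau/4]$ *rounds*. In this range, $f$ grows by a factor between $4$ and $8$ per level.

A task selected with positive probability in round $j$ has $B_m\ge f(j)/4$. A task not selected in round $j$ or later has $B_m\le F(j-2)\le f(j)/12$. If $j$ is one of the last three rounds, then $f(j)/F$ is bounded below by an absolute constant. Also, $|r_md_m-d_m|\le7\delta F$. For small $\delta$, we get the following rule.

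**(R)** A task selected in one of the last three rounds is strictly worse than any task not selected in that round or since.

If three consecutive rounds miss some task, then by (R) no task is selected in two of them. So three consecutive rounds miss at most one task.

Now suppose that tasks $m\ne m'$ are selected together after the third round. By (R) and the previous sentence, both were last selected in the same round $j$. So $r_md_m=r_{m'}d_{m'}$ held before round $j$ and holds again now. In between, $d_m$ and $d_{m'}$ rose by the same amount, which is at least $f(j)+f(j+1)-4f(j)>0$. This contradicts $r_m\ne r_{m'}$.

From the fourth round on, each round therefore selects a single task. By (R), the four tasks rotate in a fixed order.

*Step 2: The rotation persists.* Write $T_r=T_{r,8}$ and $G(k)=\sum_{i\ge0}f(k-8i)$, so that $F=\sum_{j=0}^7G(k-j)$. Let $K$ satisfy Lemma 3(a) for $r\le3$, and put $e_\tau=F(\lfloor\tau/8\rfloor+10)$.

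The quantity $e_\tau$ is exponentially small, even relative to $f(\lfloor\tau/5\rfloor)$. By Lemma 3(a), $e_\tau=o(T_r(j))$ for $r\le3$, uniformly over $\tau/4-10\le j\le\tau-K\sqrt\tau$. While the rotation continues, the task last selected at level $k-j$ has

$$d_m=F-8G(k-j)+O(e_\tau).\tag{7}$$

Let $k\ge\tau/4-1$ be odd. The least recently selected task has $j=7$, and so

$$d_m=\sum_{l=0}^6(l+1)T_1(k-l)+O(e_\tau).$$

This exceeds the other values by at least $8T_1(k-6)-O(e_\tau)$.

Moreover, $0<T_1(j)\le9T_1(j-1)$ for the indices involved. For $z_j\le-K$, this follows by summing $\Delta f(i)\le8\Delta f(i-1)$ over the terms with $i\ge\tau/8$, since the remaining terms total at most $e_\tau$. For bounded $z_j$, it follows from Lemma 3(b). The lead of the least recently selected task is thus at least a fixed fraction of its $d_m$. For small $\delta$, it is selected next.

*Step 3: The first irregular level.* Let $k\ge\tau/4-1$ be even. The largest $d_m$ now has $j=6$. The coefficients of $G(k),\dots,G(k-7)$ in $5S-F+8G(k-6)$ are

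$$(4,-6,4,-6,4,-6,12,-6).$$

These are the coefficients of the polynomial $4(1-\xi)^2+(1-\xi)^3(2\xi+6\xi^2+6\xi^3+6\xi^4)$. Hence (6) exceeds $\max_md_m$ by

$$M(k)=4T_2(k)+2T_3(k-1)+6\sum_{l=2}^4T_3(k-l)+\frac{5S^2}{4F}+O(e_\tau).$$

This is positive for $z_k\le-K$. For bounded $z=z_k$, Lemma 3(b) gives

$$\tau M(k)=\frac{\varphi(z)}2\left(\frac{5\varphi(z)}{8\Phi(z)}-z\right)+o(1).$$

The limit is positive for $z<z_*$ and negative for $z>z_*$, where $z_*\in(0,1/2)$ is the unique solution of $z\Phi(z)/\varphi(z)=5/8$.

If $M(k)>0$, level $k+1$ is regular, because every $r_m\le1$. If $M(k)<0$ and task 1 is the least recently selected, it is not regular, because $r_1=1$. Task 1 is in this position at one even level out of every four. So the first irregular level is $k_*+1$, where $k_*$ is even and $z_{k_*}\to z_*$. Put $u_*=\Phi(z_*)\in(0.5,0.7)$.

*Step 4: The low-quality worker never leaves task 5 again.* Let $f_*=f(k_*)$, and write $\approx$ for equality up to $o(f_*)$. By Lemma 3(b) and (7), after level $k_*$ we have $y\approx w\approx f_*/2$. The four values $d_m$ are $\approx(j-7/2)f_*$ for $j=0,2,4,6$, and task 5 pays $\approx5f_*/2$.

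At level $k_*+1$, the low-quality worker selects task 5. The others put probability $0$ or $1/2$ on it, and the rest on the least recently selected task. Afterwards $w\approx-f_*/2$, and $y\approx3f_*/2$ or $y\approx f_*/2$, respectively. Some task now has $d_m\approx3f_*/2$.

At level $k_*+2$, the low-quality worker selects task 5 again. If $y\approx f_*/2$, task 5 pays the others $\approx0$, and they avoid it. In both cases, we then have $w\approx-3f_*/2$ and $y\ge f_*/2-o(f_*)$. In particular,

$$y>0,\qquad w<-f_*,\qquad y+w\ge-2f_*.\tag{8}$$

These inequalities persist. Since $z_*>0$, each later level has a weight $f\le f_*$. Its low-quality worker selects task 5, so $w$ falls by $f$. If $y+w\le0$, the others avoid task 5, and $y$ rises by $f$. If $y+w>0$, then $y>f_*$, and $y$ falls by at most $f$. In both cases (8) holds again.

At the CHE we have $F=1$ and $w\to-(1-u_*)$. So (8) gives $y\ge1-u_*-o(1)$, and task 5 pays the low-quality worker at least $5(1-u_*)-o(1)$. Yet with probability $(1+w)/2\to u_*/2$ he takes an action that pays at most $0$. By always selecting task 5, he gains at least

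$$\tfrac52\,u_*(1-u_*)-o(1),$$

which exceeds $1/2$ for all large $\tau$. ∎
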